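# Testing at the margins

Claude

*Autonomous unpublished manuscript*

**Abstract** Stewart (2011) and Feinberg and Lambert (2015) obtain non-manipulable prequential tests by passing the informed forecaster on sets of distributions that are not closed under mixtures. We show that this feature is unnecessary, even if the uninformed forecaster may use any strategy. Suppose outcomes are binary and the tester knows only bounds on each period's unconditional probabilities. Consider infinite-horizon Borel prequential tests, possibly randomized, that fail the informed forecaster with probability at most $\alpha$. The largest worst-case failure probability they can force on an uninformed forecaster is exactly $\min\{1,\alpha/\theta\}$, read as 1 when $\theta=0$, where $\theta$ is an explicit function of the bounds. For pairwise independent fair coin tosses, a calibration test passes the informed forecaster with probability one and fails every strategy with probability one on a dense set of distributions. These sets of distributions are convex and compact. On such sets, no threshold test of the likelihood ratio against a fixed full-support reference can force a failure probability above $\alpha$.

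**Keywords** Testing forecasters · Calibration test · Likelihood test · Convexity

## 1 Introduction

A forecaster announces every evening the probability of rain on the next day. A tester, who sees only these announcements and the weather, would like to know whether she is informed of the distribution of the process. Tests that use only this information are called prequential. Suppose the tester knows one fact about the climate: on any given date, the unconditional chance of rain is at most 5%. He knows nothing about how different days depend on one another. We ask how much such knowledge is worth.

With no knowledge at all the tester is helpless. Foster and Vohra (1998) showed that an uninformed forecaster can be calibrated on every realization. Following Sandroni (2003) and Olszewski and Sandroni (2008), Shmaya (2008) proved that she can do essentially as well as the informed forecaster on any Borel prequential test: if the informed forecaster fails with probability at most $\alpha$ under every distribution, the uninformed one can hold her own failure probability arbitrarily close to that bound. The non-manipulable tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) use forecasts at histories that never occur.

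Prequential tests regain their force when some distributions are excluded. The likelihood test of Stewart (2011) and the reference calibration test of Feinberg and Lambert (2015) each exclude only a category I set. Their proofs share a mechanism, which Feinberg and Lambert point out is common in this literature. Nature draws the true distribution from a prior whose average is one of the excluded distributions, and the uninformed forecaster can do no better than that average.

This mechanism is unavailable when the admissible set is convex and compact, as it is in our example. The average of any prior is then admissible, so a Bayesian has the same guarantee as an informed forecaster. Indeed, finite tests on such sets are manipulable (Sandroni and Shmaya 2014, Proposition 1; see also Olszewski and Sandroni 2009b). The closest positive result is due to Sandroni and Shmaya (2014), who construct an infinite-horizon prequential test for the convex and compact set of exchangeable distributions. However, they require the uninformed forecaster to draw an exchangeable distribution at the outset and follow it. This restricts her forecasts at unrealized histories, which the tester cannot see. We know of no published non-manipulability result for a convex and compact set in which the test is Borel and prequential and the forecaster is unrestricted.

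We give such a result, and solve the problem exactly for all bounds on the marginal probabilities of binary outcomes. Among Borel prequential tests, possibly randomized, that fail the informed forecaster with probability at most $\alpha$, the best forces a worst-case failure probability of $\min\{1,\alpha/\theta\}$ on the uninformed one. Roughly, $\theta$ is the smallest upper bound on the probability of an outcome, once a summable collection of bounds is ignored. Without restrictions $\theta=1$, and we recover Shmaya's theorem. In our example $\theta=0.05$: there is a test that the informed forecaster passes with probability at least 95%, while every strategy fails with probability one under some admissible distribution. If the only restriction is that the chance of rain on day $t$ is at most $1/t$, the informed forecaster can be passed with probability one. The same holds if the tester knows only that the outcomes are pairwise independent tosses of a fair coin.

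Like the test of Feinberg and Lambert, ours adds a hurdle to calibration. In the example, past weather singles out certain days as *trials*. A trial is a *hit* if it rains and a *miss* otherwise. The forecaster's probabilities on trials must add up, asymptotically, to the number of hits. In addition, the probabilities she gave to the hits must not tend to zero. She is held to these requirements only on certain realizations. For each $n$ we reserve an infinite list of days, and we consider realizations with infinitely many hits in which, for large $n$, a miss at the first trial after $n$ is recorded by rain on almost all days of the $n$th list. Such a record has probability at most 5%. This is enough for the informed forecaster to anticipate infinitely many hits, except with probability 5%.

The uninformed forecaster also knows that, for each fixed $n$, a recorded miss is unlikely. But the bound does not apply to an $n$ chosen in light of the data. Nor does she know how far apart to place fixed values of $n$ so that they point to different trials. We show that Nature can always exploit this gap. The argument borrows the waiting strategy familiar from the Big Match (Blackwell and Ferguson 1968). It is related to the selective prediction problem of Drucker (2013), and to Blackwell's (1980) result that no single Borel rule identifies limits in probability.

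We first bound what any test can achieve. We then show that our calibration test attains the bound, and that the test of Feinberg and Lambert itself remains non-manipulable on a set closed under mixtures. Last, we show that likelihood tests with a fixed reference cannot do what calibration does here.

## 2 Definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, and write $\omega^t$ for the first $t$ outcomes of $\omega$. The set $\Delta(\Omega)$ of Borel probability distributions carries the weak\* topology.

A *pure strategy* $\lambda$ specifies a forecast $\lambda_t(\omega^{t-1})\in[0,1]$ for the event $\omega_t=1$ after every history. A *mixed strategy* $\eta$ is a Borel distribution over pure strategies. A forecaster informed of $\mu$ announces its conditional probabilities $\mu_t$, which we set to $1/2$ after null histories. The uninformed forecaster may use any mixed strategy.

A *test* is a Borel function $T:([0,1]\times\{0,1\})^{\mathbb N}\to[0,1]$, giving the probability that the forecaster is failed after a sequence of forecasts and outcomes. Thus all our tests are prequential. A test is *deterministic* if it takes only the values 0 and 1. Write $T(\lambda,\omega)$ for its value when $\lambda$ is used along $\omega$, and let

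$$R(\eta,\mu)=\iint T(\lambda,\omega)\,d\eta(\lambda)\,d\mu(\omega).$$

The *size* and the *power* of a test on $\mathcal D\subset\Delta(\Omega)$ are, respectively,

$$\sup_{\mu\in\mathcal D}R(\mu,\mu)\qquad\text{and}\qquad\inf_\eta\,\sup_{\mu\in\mathcal D}R(\eta,\mu).$$

If the power does not exceed the size, an uninformed forecaster can essentially secure the informed forecaster's guarantee, and we say that the test is *manipulable* on $\mathcal D$.

*Marginal bounds* are numbers $u_t(s)\in[0,1]$, for $t\ge1$ and $s\in\{0,1\}$, with $u_t(0)+u_t(1)\ge1$. Define

$$\mathcal D_u=\{\mu\mid\mu(\omega_t=s)\le u_t(s)\text{ for all }t,s\},$$

$$\theta(u)=\sup\Big\{\delta\in[0,1]\ \Big|\ \sum_{(t,s):\,u_t(s)<\delta}u_t(s)<\infty\Big\}.$$

Let $\mathcal W$ be the set of distributions under which the outcomes are pairwise independent and each equals 1 with probability $1/2$. Both $\mathcal D_u$ and $\mathcal W$ are nonempty, convex and compact.

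To treat these sets together we group periods into blocks. Fix $\theta\in[0,1)$. For $i\ge1$ let $\theta_i=\theta$ if $\theta>0$, and $\theta_i=2^{-i}$ if $\theta=0$. Blocks are numbered $j=1,2,\ldots$, and *round* $n$ consists of blocks $4n-3,\ldots,4n$. The last block of each round is a *record block*. Assign the record blocks to pairs $(n,i)\in\mathbb N^2$ so that every pair receives infinitely many. Let $\gamma_j=\theta_i$ if $j$ is a record block of a pair $(n,i)$, and $\gamma_j=\theta_1$ for all other blocks. Put $v_j=\gamma_j(1-\gamma_j)$.

A *block system of level* $\theta$ for $\mathcal D$ consists of:

- a partition of the periods into consecutive finite blocks $J_1,J_2,\ldots$;
- sets $E_j\subset\{0,1\}^{J_j}$ and numbers $c_j$ with $|c_j-\gamma_j|\le v_j/(4j)$;
- random pairs of strings $(\xi_j^0,\xi_j^1)$ in $\{0,1\}^{J_j}$, independent across $j$, with $\xi_j^0\notin E_j$ and $\xi_j^1\in E_j$.

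Let $Z_j$ be the indicator that the outcomes of block $j$ lie in $E_j$. We say that $E_j$ *occurs in period* $t$ if $t$ is the first period at which the outcomes so far guarantee $Z_j=1$. We require three properties.

1. $\mu(Z_j=1)\le c_j$ for every $\mu\in\mathcal D$ and every $j$.
2. Let $(z_j)$ be any binary process, independent of the strings, with $\Pr(z_j=1)=c_j$. Filling each block $j$ with $\xi_j^{z_j}$ yields a distribution in $\mathcal D$.
3. If $j=4n-1$, then $\xi_j^0$ and $\xi_j^1$ agree before the period in which $E_j$ occurs along $\xi_j^1$.

Given a block system, call round $n$ a *trial* if $Z_{4n-3}\ne Z_{4n-2}$, and *idle* otherwise. A trial is a *hit* if $Z_{4n-1}=1$ and a *miss* otherwise. Let $H_n$ be the indicator of a hit in round $n$.

For a trial, define the forecaster's *stated probability* $p_n$ as follows. In each period $t$ of block $4n-1$ that begins with $E_{4n-1}$ not having occurred, take the probability her forecast gives to its occurring in period $t$. Let $p_n$ be the sum of these numbers. If the result of the trial is settled in one given period, $p_n$ is simply her forecast of a hit. In idle rounds set $p_n=0$.

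Let $M_n$ be the event that there is a trial in some round $m\ge n$ and the first such trial is a miss. Let $L_{n,i}$ be the event that $Z_j=1$ for all but finitely many record blocks $j$ of the pair $(n,i)$. A realization is *audited* if it has infinitely many hits and, for every $i$, belongs to $M_n\setminus L_{n,i}$ for only finitely many $n$.

The *block calibration test* passes the forecaster on every realization that is not audited. On an audited realization it passes her if and only if

$$\lim_{N\to\infty}\frac{\sum_{n\le N}p_n}{\sum_{n\le N}H_n}=1\tag{1}$$

and

$$\limsup_{n\to\infty}H_n\,p_n>0.\tag{2}$$

This test is Borel and deterministic. Changing finitely many forecasts and outcomes does not change its verdict.

## 3 Results

Our main results are the following.

**Theorem 1** *Let $u$ be marginal bounds, $\theta=\theta(u)$ and $\alpha\in[0,1]$. The maximal power on $\mathcal D_u$ of a test of size at most $\alpha$ is $\min\{1,\alpha/\theta\}$ if $\theta>0$, and is 1 if $\theta=0$.*

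*If $\theta<1$, there is a block calibration test of size at most $\theta$ such that every mixed strategy fails with probability one on a dense subset of $\mathcal D_u$.*

**Theorem 2** *There is a block calibration test that passes the informed forecaster with probability one for every $\mu\in\mathcal W$, and such that every mixed strategy fails with probability one on a dense subset of $\mathcal W$.*

We begin with the upper bound. The proof adapts Shmaya's (2008) use of the following theorem of Martin (1998). A zero-sum game with infinitely many stages has a value if at each stage the players move simultaneously from finite sets, past moves are observed, and the payoff is a bounded Borel function of the play. In our game the forecaster chooses forecasts for all histories of the current length at once. This allows her to correct her marginals as she goes.

**Proposition 1** *If $\theta(u)>0$, every test of size at most $\alpha$ on $\mathcal D_u$ has power at most $\alpha/\theta(u)$.*

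*Proof* Fix $0<\delta<\theta(u)$ and $0<\epsilon<1$. Call a pair $(t,s)$ *rare* if $u_t(s)<\delta$. Choose $N$ so that the bounds of the rare pairs with $t>N$ sum to less than $\epsilon$. Each period $t>N$ then has at most one rare outcome. Let $A$ be the event that no rare outcome occurs after period $N$. We have $\mu(A)>1-\epsilon$ for all $\mu\in\mathcal D_u$.

Among the distributions on $\{0,1\}^N$ that satisfy the bounds, take a finite set $\mathcal Q$ that is $\epsilon$-dense in total variation. For $t>N$ fix a finite grid in $[0,1]$ that contains 0 and 1 and has mesh at most $\epsilon2^{-t}$. A *table* $a_t$ assigns a forecast in this grid to every history of length $t-1$. It must give probability zero to the rare outcome of period $t$, if there is one. A sequence $a=(q,a_{N+1},a_{N+2},\ldots)$ with $q\in\mathcal Q$ defines a distribution $\mu^a$.

For every $t$, the two numbers $u_t(s)-\delta\mu^a(\omega_t=s)$ are nonnegative and sum to at least $1-\delta$. Let $\rho^a$ be the product distribution whose period-$t$ probabilities are proportional to them. Then

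$$\lambda^a=\delta\mu^a+(1-\delta)\rho^a\in\mathcal D_u.$$

Since $R(\lambda^a,\lambda^a)\le\alpha$, it follows that

$$R(\lambda^a,\mu^a)\le\alpha/\delta.\tag{3}$$

Moreover, the forecast $\lambda^a_t$ depends on $a$ only through $q$ and the tables up to period $t$.

Consider the following game. At the first stage the forecaster chooses $q\in\mathcal Q$ and numbers $y_{t,s}\in\{0,1\}$ for $t\le N$, while Nature chooses $\omega^N$. Then, for each $t>N$, the forecaster chooses $a_t$ while Nature chooses $\omega_t$. The forecaster's loss is

$$\mathbb 1_A(\omega)\,T(\lambda^a,\omega)-\sum_{t\le N}\sum_s y_{t,s}\big(\mathbb 1\{\omega_t=s\}-u_t(s)\big).$$

Martin's theorem applies to this game.

Fix a behavior strategy of Nature, and let $q^0$ be the distribution of its first move. Put

$$d=\sum_{t\le N}\sum_s\big(q^0(\omega_t=s)-u_t(s)\big)^+.$$

The forecaster replies as follows. She sets $y_{t,s}=1$ exactly for the violated bounds, which lowers her expected loss by $d$. Flipping each outcome that violates a bound with a suitable probability turns $q^0$ into a distribution that satisfies the bounds, at total variation distance at most $d$. So she can choose $q\in\mathcal Q$ within $d+\epsilon$ of $q^0$.

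She then chooses a deterministic sequence of tables. Given her earlier moves, Nature's probability of $\omega_t=1$ is a function of $\omega^{t-1}$. If period $t$ has no rare outcome, she lets $a_t$ round this function to the grid. Otherwise there is only one table.

The resulting realization can be coupled with a draw from $\mu^a$ so that, with probability at least $1-d-2\epsilon$, it either equals that draw or lies outside $A$. By (3), her expected loss is at most $\alpha/\delta+2\epsilon$.

Hence she has a strategy that guarantees an expected loss of at most $\alpha/\delta+3\epsilon$. Playing it and announcing $\lambda^a_t$ defines a mixed strategy $\eta$. Against any $\mu\in\mathcal D_u$, the double sum in the loss has nonpositive expectation. Therefore $R(\eta,\mu)\le\alpha/\delta+4\epsilon$. Let $\epsilon\to0$ and $\delta\to\theta(u)$. □

Next we check that the block calibration test is available for our sets of distributions.

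**Proposition 2** *If $\theta(u)<1$, then $\mathcal D_u$ has a block system of level $\theta(u)$. The set $\mathcal W$ has a block system of level 0.*

*Proof* For $\mathcal D_u$ we construct the blocks in order. In block $j$ we designate finitely many pairs $(t,s)$, in distinct periods, whose bounds sum to a number $c_j$ within $v_j/(4j)$ of $\gamma_j$.

If $0<\theta(u)<1$, the definition of $\theta(u)$ implies that every neighborhood of it contains $u_t(s)$ for infinitely many pairs. A single pair then suffices. If $\theta(u)=0$, then for every $\delta>0$ the bounds smaller than $\delta$ have an infinite sum. Take $\delta<v_j/(4j)$ and collect such pairs, after the end of the previous block, until their sum reaches $\gamma_j$. They lie in distinct periods because $\delta<1/2$. In both cases the block ends with its last designated period.

Let $E_j$ be the event that $\omega_t=s$ for some designated pair. Property 1 is immediate. The string $\xi_j^0$ shows $1-s$ in each designated period. In the other periods it has independent outcomes whose probabilities satisfy the bounds. To obtain $\xi_j^1$, choose one designated pair, with probability $u_t(s)/c_j$, and change that outcome to $s$. Property 3 holds. If $\Pr(z_j=1)=c_j$, a designated outcome $s$ has probability $u_t(s)$, and the other outcome has probability $1-u_t(s)\le u_t(1-s)$. This gives property 2.

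For $\mathcal W$, let block $j$ have the even length $\ell=1/\gamma_j$. Let $c_j=\gamma_j$, and let $E_j$ consist of the two constant strings. Write $\sigma_t=2\omega_t-1$. Under any $\mu\in\mathcal W$, the square of $\sum_{t\in J_j}\sigma_t$ has expectation $\ell$. It equals $\ell^2$ on $E_j$, which gives property 1.

Let $\xi_j^1$ be uniform on $E_j$ and let $\xi_j^0$ be uniform on the strings with $\ell/2$ ones. Couple them to have the same first outcome. Property 3 holds because blocks $4n-1$ have length 2. Conditional on $(z_j)$, the filled blocks are independent and every $\sigma_t$ has mean zero. Hence outcomes in different blocks are uncorrelated. Two outcomes in the same block have correlation

$$\frac1\ell-\Big(1-\frac1\ell\Big)\frac1{\ell-1}=0.$$

Uncorrelated binary variables are independent, so property 2 holds. □

We turn to the informed forecaster. We use Lévy's form of the Borel–Cantelli lemma (Williams 1991, Sect. 12.15). For events $G_t$ adapted to a filtration $(\mathcal F_t)$, almost surely either $\sum_t\Pr(G_t\mid\mathcal F_{t-1})$ is finite and finitely many $G_t$ occur, or this sum is infinite and

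$$\frac{\sum_{t\le N}\mathbb 1_{G_t}}{\sum_{t\le N}\Pr(G_t\mid\mathcal F_{t-1})}\to1.$$

**Proposition 3** *Given a block system of level $\theta$ for $\mathcal D$, the block calibration test has size at most $\theta$ on $\mathcal D$.*

*Proof* Let the forecaster be informed of $\mu\in\mathcal D$. Let $G_t$ be the event that period $t$ belongs to block $4n-1$ of a trial $n$ and that $E_{4n-1}$ occurs in period $t$. Then $H_n$ is the sum of the indicators of $G_t$ over this block, and $p_n$ is the sum of their conditional probabilities. By Lévy's lemma, (1) holds almost surely on the audited realizations.

Let $q_n$ be the probability of a hit in round $n$, conditional on the outcomes before block $4n-1$. Conditional on the same outcomes, for every $\beta>0$,

$$\Pr(H_n=1,\ p_n<\beta)\le\beta.\tag{4}$$

To see this, let $S_t$ be the partial sum that defines $p_n$, up to and including period $t$. It is known before period $t$. The probability in (4) is the expectation of $\sum_t\mu(G_t\mid\omega^{t-1})\mathbb 1\{S_t<\beta\}$, summed over the block, and this sum is at most $\beta$.

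Thus, whenever $q_n>\delta$, a hit with $p_n\ge\delta/2$ has conditional probability at least $\delta/2$. Applying Lévy's lemma for every rational $\delta>0$ shows that (2) holds almost surely unless $q_n\to0$. Up to a null set, the forecaster can therefore fail only on

$$F=\{\omega\text{ is audited and }q_n\to0\}.$$

Let $\tau_n$ be the first trial from round $n$ on. It is finite on $F$. The event $\tau_n=m$ is determined before block $4m-1$, so for every $\delta>0$,

$$\mu(\tau_n<\infty,\ q_{\tau_n}\le\delta,\ H_{\tau_n}=1)\le\delta.$$

On $F$ we have $q_{\tau_n}\le\delta$ for all large $n$. Hence $\limsup_n\mu(F\setminus M_n)\le\delta$ for every $\delta$, that is, $\mu(F\setminus M_n)\to0$.

Fix $i$. The realizations in $F$ are audited, so $\mu(F\cap M_n\setminus L_{n,i})\to0$ as well. By property 1 and Fatou's lemma, $\mu(L_{n,i})\le\theta_i$ for every $n$. It follows that $\mu(F)\le\theta_i$. Finally, $\theta_i\to\theta$. □

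It remains to defeat the uninformed forecaster.

**Proposition 4** *Given a block system for $\mathcal D$, for every mixed strategy $\eta$ there is a $\mu\in\mathcal D$ under which $\eta$ fails the block calibration test with probability one.*

*Proof* We first study a simpler problem, in which a history is just a sequence of rounds, each of them idle, a miss or a hit. Round $n$ belongs to *stage* $k$ if exactly $k-1$ hits precede it. We then write $K_n=k$. A *flagging rule* specifies, as a function of the preceding rounds, whether the current round is flagged should it be a trial.

**Lemma 1** *For every random flagging rule and every $\epsilon\in(0,1]$, there is a process of rounds, independent of the rule, such that:*

*(a) Almost surely there are infinitely many hits.*

*(b) Almost surely, for all large $k$, if the $k$th hit is flagged then at least $k^3$ misses are flagged in stage $k$.*

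*(c) For all $n$ and $k$, the probability that $K_n=k$ and that either $M_n$ occurs or round $n$ is a trial is at most $\epsilon2^{-k}$.*

*(d) Given the preceding rounds, a trial has probability at most $1/2$, and its result is determined.*

*Proof (Lemma 1)* Put $\epsilon_k=\epsilon2^{-k}/5$. Each stage has a first phase, which contains only idle rounds and misses, and a second phase, which consists of idle rounds followed by a hit.

We begin by defining all the first phases. Let $k\ge2$, and let $h$ be a history that ends with its $(k-1)$th hit. Let $g$ be $h$ or an extension of $h$ with no further hit, and let $m>|g|$. Suppose $g$ is followed by idle rounds and then by a trial in round $m$. Let $w(g,m)$ be the probability that the rule flags this trial and has flagged fewer than $k^3$ earlier trials of the stage. Define

$$S(g)=\{m>|g|\mid w(g,m)\le2^{-k}\}.$$

Start with $g=h$. If $S(g)$ is infinite, the first phase ends. Otherwise stay idle until all the rounds in $S(g)$ have passed. From then on produce a miss with probability $1/2$ in each round, staying idle otherwise. When the miss arrives, let $g$ be the new history and repeat.

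Along any history, the values of $w$ at the successive trials of a stage sum to at most $k^3$. Indeed, their sum is the expectation of the number of flagged trials truncated at $k^3$. Each miss we produce has $w>2^{-k}$, so there are at most $k^32^k$ of them. The first phase therefore ends almost surely. Choose $e(h)\ge|h|$ so that it ends by round $e(h)$ with probability at least $1-\epsilon_{k-1}$. In stage 1 the first phase is empty, and we set $S(\emptyset)=\mathbb N$.

Now suppose the first phase of stage $k$ ends at $g$. Choose recursively $m_1<m_2<\cdots$ in the infinite set $S(g)$ so that

$$m_{l+1}>e(h_l),$$

where $h_l$ is $g$ followed by idle rounds and a hit in round $m_l$. In the second phase, each of the rounds $m_1,m_2,\ldots$ in turn is a hit with probability $\epsilon_k$, until a hit occurs. All other rounds are idle.

Properties (a) and (d) are immediate. For $k\ge2$ the $k$th hit occurs in a round of $S(g)$. So the probability that it is flagged while fewer than $k^3$ misses of its stage are flagged is at most $2^{-k}$. The Borel–Cantelli lemma gives (b).

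For (c), note that $K_n=k+1$ and $M_n$ both hold exactly when $n$ lies in the first phase of stage $k+1$. Condition on the history $g$ at which the first phase of stage $k$ ends. The intervals $(m_l,e(h_l)]$ are disjoint, so at most one of them contains $n$. The corresponding $m_l$ is the round of the hit with probability at most $\epsilon_k$. For every other $l$, round $n$ can lie in the next first phase only if that phase overruns $e(h_l)$, which has probability at most $\epsilon_k$. Hence

$$\Pr(K_n=k+1,\ M_n)\le2\epsilon_k.$$

The event $M_n$ cannot occur in stage 1, a miss in round $n$ implies $M_n$, and round $n$ is the $k$th hit with probability at most $\epsilon_k$. The probability in (c) is thus at most $2\epsilon_{k-1}+\epsilon_k=\epsilon2^{-k}$. □

By (a) and (c), both $\Pr(M_n)$ and the probability of a trial in round $n$ are at most $\epsilon$ and tend to zero with $n$.

We now place this process in the blocks. Call a sequence $b=(b_j)$ *admissible* if $|b_j-\gamma_j|\le v_j/2$ for all $j$ and $b_{4n-3}-b_{4n-2}\to0$. Its terms lie in $(0,1)$. We claim that for every admissible $b$ and every $\zeta\in(0,1)$, there is a binary process $(z_j)$, independent of the strings, with the following properties. The strategy $\eta$ fails almost surely on the filled process, and the marginals $m_j=\Pr(z_j=1)$ satisfy

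$$|m_j-b_j|\le\zeta v_j\quad\text{for all }j,\qquad m_{4n-3}-m_{4n-2}\to0.\tag{5}$$

Put $\epsilon=\zeta\theta_1(1-\theta_1)/2$, and choose $n_0$ so that $|b_{4n-3}-b_{4n-2}|\le\epsilon$ for $n\ge n_0$. Independently draw $\lambda$ from $\eta$, the pairs $(\xi_j^0,\xi_j^1)$, and bits $Y_j$ with $\Pr(Y_j=1)=b_j$. Consider any sequence of idle rounds, misses and hits indexed by $r\ge n_0$, with stages counted from $n_0$. Set $z_j=Y_j$, with the following exceptions in rounds $r\ge n_0$.

- Set $z_{4r-2}=z_{4r-3}$ if round $r$ is idle, and $z_{4r-2}=1-z_{4r-3}$ if it is a trial.
- Set $z_{4r-1}=1$ if round $r$ is a hit, and $z_{4r-1}=0$ if it is a miss.
- Let block $4r$ belong to the pair $(n,i)$. Set $z_{4r}=1$ if $n_0\le n\le r$, $K_n\ge i$, and the first trial from round $n$ on has taken place by round $r$ and was a miss.

Fill block $j$ with $\xi_j^{z_j}$. Given the random draws and the rounds before $n$, we can compute the value $p_n^0$ that $p_n$ would take if round $n$ were a miss, and the value $p_n^1$ it would take if it were a hit. By property 3, the sum defining $p_n^1$ is an initial part of the sum defining $p_n^0$. Hence $p_n^1\le p_n^0$.

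Flag round $n$ if $p_n^0\ge1/K_n$. This is a random flagging rule. Generate the rounds by the process that Lemma 1 provides for this rule and $\epsilon$, independently of all the draws. Then $(z_j)$ is independent of $\lambda$ and of the strings.

By (a) and our treatment of the record blocks, the realization is almost surely audited. Suppose (2) holds. Then infinitely many hits are flagged. By (b), for infinitely many $k$, stage $k$ contains at least $k^3$ misses with $p_n\ge1/k$. At the end of such a stage the numerator in (1) is at least $k^2$, while the denominator is at most $k+n_0$. So (1) is violated, and the forecaster fails almost surely.

To verify (5), note that $m_{4r-3}=b_{4r-3}$. For $r\ge n_0$, both $|m_{4r-2}-m_{4r-3}|$ and $|m_{4r-1}-b_{4r-1}|$ are at most the probability of a trial in round $r$. This probability is at most $\epsilon$ and tends to zero. So the first three blocks of every round satisfy $|m_j-b_j|\le2\epsilon=\zeta v_j$, and the limit in (5) holds. By (c), a record block of $(n,i)$ is overwritten with probability at most $\epsilon2^{1-i}$. Since $2^{1-i}\theta_1\le\theta_i\le\theta_1$, this is at most $\zeta\theta_i(1-\theta_i)$. The claim follows.

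It remains to make the marginals exactly $c_j$. Let $b^1=c$. Given an admissible $b^l$, apply the claim with $\zeta=2^{-l-2}$. Let $m^l$ be the resulting marginals, and put

$$b^{l+1}=2b^l-m^l.$$

By (5), $|b_j^{l+1}-b_j^l|\le2^{-l-2}v_j$. Together with $|c_j-\gamma_j|\le v_j/4$ and the limit in (5), this shows that every $b^l$ is admissible. Since $b^l=(m^l+b^{l+1})/2$, we obtain

$$c=\sum_{l\ge1}2^{-l}m^l.$$

Choose the $l$th process with probability $2^{-l}$. By property 2 the filled process belongs to $\mathcal D$, and $\eta$ fails on it with probability one. □

*Proof of Theorems 1 and 2* Let $\mathcal D$ be $\mathcal W$, or $\mathcal D_u$ with $\theta(u)<1$. Propositions 2, 3 and 4 give a test of the required size under which every strategy fails with probability one for some member of $\mathcal D$.

To obtain density, fix $\eta$, $\mu^0\in\mathcal D$ and $N$. Let $\eta'$ draw a history of length $N$ from $\mu^0$ and, after period $N$, forecast as $\eta$ would have if this had been the initial history. Take $\mu\in\mathcal D$ under which $\eta'$ fails almost surely. Now draw the first $N$ outcomes from $\mu^0$ and, independently, the remaining ones from $\mu$. This distribution belongs to $\mathcal D$. Since the verdict ignores finitely many periods, $\eta$ fails on it almost surely. As $N\to\infty$ these distributions converge to $\mu^0$.

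The formula in Theorem 1 is an upper bound by Proposition 1. If $\theta<1$ and $\alpha\ge\theta$, the block calibration test attains it. If $\alpha<\theta<1$, run that test with probability $\alpha/\theta$ and pass the forecaster otherwise. If $\theta=1$, fail every forecaster with probability $\alpha$. □

Lemma 1 also applies to the reference calibration test of Feinberg and Lambert (2015). Take the reference that forecasts 1 after every history. Given a positive sequence $\beta_k\to0$, their test selects periods $t_1<t_2<\cdots$, where $t_k$ is the first period after $t_{k-1}$ with a forecast above $1-\beta_k$. It passes the forecaster if infinitely many periods are selected and the frequency of ones among them tends to one.

For this application, let round $n$ consist of periods $2n-1$ and $2n$. It is a trial if $\omega_{2n-1}=1$, and a hit if also $\omega_{2n}=1$. Let $\mathcal D^*$ be the set of distributions for which the probability that the first trial from round $n$ on exists and is a hit tends to one.

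**Corollary 1** *The set $\mathcal D^*$ contains the average of every prior on it. This reference calibration test passes the informed forecaster with probability one on $\mathcal D^*$, and every mixed strategy fails it with probability one for some $\mu\in\mathcal D^*$.*

*Proof* The first statement follows from dominated convergence. The probability in the definition of $\mathcal D^*$ is at most the expectation of $\sup_{t\ge2n}\mu_t$. So $\limsup_t\mu_t=1$ almost surely for $\mu\in\mathcal D^*$. Infinitely many periods are selected, and the informed forecaster passes by the strong law for martingale differences.

Given $\eta$, flag a trial in round $n$ if period $2n$ is selected. Apply Lemma 1, writing idle rounds as $00$. The resulting distribution belongs to $\mathcal D^*$ by (a) and (c). Call a period *ordinary* unless it is the second period of a hit. By (d), whether a period is ordinary is known before it begins, and an ordinary period shows 1 with conditional probability at most $1/2$.

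Suppose infinitely many periods are selected. By (b), there are arbitrarily late dates at which at least half of those selected so far are ordinary. By the same strong law, the lower limit of the frequency of ones among the selected periods is then at most $3/4$. □

Finally we compare calibration with likelihood. Fix a reference distribution $\nu$ that gives positive probability to every history, and a threshold $\kappa\in(0,\infty]$. The *likelihood test* passes $\lambda$ at $\omega$ if and only if

$$\liminf_{t\to\infty}\frac{\lambda(\omega^t)}{\nu(\omega^t)}>\kappa,$$

where $\lambda(\omega^t)$ is the probability that her forecasts assign to the history. For $\kappa=\infty$ we require that the ratio tend to infinity.

**Proposition 5** *Every likelihood test is manipulable on every nonempty convex and compact set $\mathcal D$.*

*Proof* Let $\alpha$ be the size. Fix $\epsilon>0$ and a finite $K\le\kappa$. Call a strategy *stopped* if it follows $\nu$ after some fixed period. Its likelihood ratio is then eventually a constant $r_\lambda(\omega)$ that depends on finitely many outcomes. For every $\mu\in\mathcal D$, following $\mu$ for long enough and then stopping gives $\mu(r_\lambda>K)\ge1-\alpha-\epsilon$.

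For a stopped $\lambda$, the probability $\mu(r_\lambda>K)$ is affine and continuous in $\mu$. By the minimax theorem (Fan 1953), there is a finite mixture of stopped strategies such that the probability $f(\omega)$ that $r_\lambda(\omega)>K$ satisfies

$$\int f\,d\mu\ge1-\alpha-2\epsilon\quad\text{for all }\mu\in\mathcal D.$$

If $\kappa$ is finite, taking $K=\kappa$ completes the proof.

If $\kappa=\infty$, take $K=4^k$ and $\epsilon=1/k$. Let $f_k$ be the resulting function, and $\lambda^k$ the average of the distributions in the mixture. For $\lambda=\sum_k2^{-k}\lambda^k$, the lower limit of the likelihood ratio is at least $2^kf_k(\omega)$ for every $k$. So $\lambda$ passes whenever $\limsup_kf_k(\omega)>0$. By Fatou's lemma this event has probability at least $1-\alpha$ under every $\mu\in\mathcal D$. □

## 4 Concluding remarks

Feinberg and Lambert (2015) developed an analogy between calibration and likelihood tests. In the framework of finite tests, Pomatto (2021) showed that optimal tests can be taken to be likelihood-ratio tests against a Bayesian observer. Our results mark a limit to the analogy when the horizon is infinite. On $\mathcal W$, a calibration test has size zero and power one, while every likelihood test is manipulable. Proposition 5 concerns a fixed reference. It says nothing about likelihood ratios whose alternative responds to the forecasts.

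Unlike the results of Stewart and of Feinberg and Lambert, Theorem 2 has no Bayesian counterpart. A forecaster with any prior on $\mathcal W$ can announce the conditional probabilities of its average, and she then passes with probability one for almost every true distribution. Yet there are distributions in $\mathcal W$ under which she fails with probability one. Each prior of Nature has a perfect reply, and each strategy of the forecaster has a perfect counter. The test therefore screens out forecasters who are concerned with the worst case, as do the non-prequential tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a).

Our test does not recover a distribution from the exact values of the forecasts, as the test of Sandroni and Shmaya (2014) does. Its verdict is unchanged if the stated probabilities are multiplied by factors that tend to one. It does need the whole realization, which is unavoidable in the sense that finite tests are manipulable on convex and compact sets. It also binds only on a special set of realizations. We show that the distributions on which a given strategy fails are dense, but do not claim that they are large in the sense of category.

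Finally, Theorem 1 shows how special the case without restrictions is. If the tester can confine every unconditional probability to a fixed closed proper subinterval of $[0,1]$, then for every $\alpha\in(0,1)$ some test of size at most $\alpha$ has power above $\alpha$. We leave open the characterization of all convex and compact sets on which every prequential test is manipulable.

## References

Blackwell D (1980) There are no Borel SPLIFs. Ann Probab 8(6):1189–1190

Blackwell D, Ferguson TS (1968) The big match. Ann Math Stat 39(1):159–163

Dekel E, Feinberg Y (2006) Non-Bayesian testing of a stochastic prediction. Rev Econ Stud 73(4):893–906

Drucker A (2013) High-confidence predictions under adversarial uncertainty. ACM Trans Comput Theory 5(3):12

Fan K (1953) Minimax theorems. Proc Natl Acad Sci USA 39(1):42–47

Feinberg Y, Lambert NS (2015) Mostly calibrated. Int J Game Theory 44:153–163

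Foster D, Vohra R (1998) Asymptotic calibration. Biometrika 85(2):379–390

Martin DA (1998) The determinacy of Blackwell games. J Symb Log 63(4):1565–1581

Olszewski W, Sandroni A (2008) Manipulability of future-independent tests. Econometrica 76(6):1437–1466

Olszewski W, Sandroni A (2009a) A nonmanipulable test. Ann Stat 37(2):1013–1039

Olszewski W, Sandroni A (2009b) Strategic manipulation of empirical tests. Math Oper Res 34(1):57–70

Pomatto L (2021) Testable forecasts. Theor Econ 16(1):129–160

Sandroni A (2003) The reproducible properties of correct forecasts. Int J Game Theory 32(1):151–159

Sandroni A, Shmaya E (2014) A prequential test for exchangeable theories. J Dyn Games 1(3):497–505. arXiv:1305.4421

Shmaya E (2008) Many inspections are manipulable. Theor Econ 3(3):367–382

Stewart C (2011) Nonmanipulable Bayesian testing. J Econ Theory 146(5):2029–2041

Williams D (1991) Probability with martingales. Cambridge University Press, Cambridge
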